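# Sampling designs for the topothesy of anisotropic fractional Brownian fields: optimal rates, characterization, and application to occluded images

Claude

*Autonomous unpublished manuscript*

**Abstract** The directional properties of a rough Gaussian texture are described by a function on the sphere, called the topothesy. This function is usually estimated from a complete lattice of pixels. In this paper, we determine how well it can be estimated from $n$ arbitrary sites. We consider one noiseless realization of an anisotropic fractional Brownian field in dimension $d\ge2$, observed at sites fixed in advance. Its Hurst index is constant and known, and its topothesy is bounded and lies in a Sobolev ball of order $s$. We prove that the smallest minimax mean integrated square error over all designs is of order $n^{-2s/(2s+d-1)}$ if $s\ge1/2$, and $n^{-4s/(2s+2d-1)}$ if $s<1/2$. In the first case, we characterize all rate-optimal designs by a box-counting condition. In the second case, lattices lose a power of $n$, whereas some Cantor sets of dimension $s+d-1/2$ are optimal. We also find the best rate under any bound on the dimension of the design. Finally, for $s\ge1/2$, we show that any set containing a fixed proportion of the pixels of an image yields the rate of the complete image. For the normalized topothesy, this remains true with an unknown Hurst index, polynomial trends, and a spectral remainder that decays fast enough.

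**Keywords** Anisotropy · fractional Brownian field · topothesy · sampling design · minimax rate · missing pixels

## 1 Introduction

This paper is about Gaussian models of rough textures whose aspect varies with the direction. The reference model is the anisotropic fractional Brownian field (AFBF) of Bonami and Estrade (2003). When its Hurst function is a constant $H\in(0,1)$, its spectral density is

$$f_\tau(w)=\tau(w/|w|)\,|w|^{-2H-d},\qquad w\in\mathbb R^d. \tag{1}$$

The index $H$ sets the roughness of the texture, and the topothesy $\tau$ sets its anisotropy. Richard (2017) extended the topothesy to intrinsic random fields whose density has this form only at high frequencies.

Directional parameters of such fields have been estimated from variations along lines (Istas, 2007), Radon transforms (Biermé and Richard, 2008), multi-oriented quadratic variations (Richard, 2016, 2017), and variogram fitting (Escande and Richard, 2023). These methods use regularly spaced observations. At the end of his paper, Richard (2017) raises the case of partial observations, and expects it to require an interpolation that could affect the estimation. This leads to a more basic question: which sets of sites carry the information about anisotropy, and is the lattice the best of them?

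The choice of sites is an old topic of geostatistics. Numerical studies of parametric models show that designs containing clusters or close pairs are good for estimating a covariance (Diggle and Lophaven, 2006; Zhu and Stein, 2005; Zimmerman, 2006). Asymptotic results are known for perturbed grids (Bachoc, 2014) and for the smoothness parameter on some irregular designs (Loh, 2015). The closest general results are those of Castruccio (2026a,b). For finite-dimensional models, possibly anisotropic, he bounds the information that any design carries about each coefficient of the high-frequency expansion of the density. He also shows that designs without large gaps come close to these bounds. However, a bound for each parameter does not say how many directions a design can resolve simultaneously. To our knowledge, neither the best rate over all designs nor the designs attaining it were known for a functional anisotropy.

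We solve these problems in model (1), with $H$ known, for a bounded topothesy of Sobolev smoothness $s$ and noiseless observations at sites fixed in advance. Theorem 1 gives the best rate over all designs, and over designs of any prescribed dimension, without logarithmic gaps. The rate changes form at $s=1/2$. Below this value, Theorem 2 shows that no evenly spread design is optimal. From this value on, Theorem 3 gives a necessary and sufficient geometric condition for optimality. This condition allows large holes, accumulation points, and clusters of unrelated sizes.

In a second part, we return to the framework of Richard (2017), with an unknown Hurst index, polynomial trends, and a polynomially small spectral remainder. For $s\ge1/2$, Theorem 4 gives a rate for the normalized topothesy which holds whenever a fixed proportion of the pixels is observed, wherever they are.

Our lower bounds rest on a localization lemma: the increments on any $n$ sites are controlled by weights on dyadic cubes of total mass $O(n)$. Its proof uses standard atomic estimates (Frazier and Jawerth, 1985) and hierarchies of nets (see Har-Peled and Mendel, 2006). Our estimator averages products over available pairs, as in Parzen (1963), but self-similarity lets it replace a missing lag by a proportional one. The sparse designs borrow the difference-set principle of antenna arrays (Moffet, 1968). This principle was combined with fractal constructions by Cohen and Eldar (2020), and applied to Toeplitz covariances by Eldar et al. (2020). All proofs are in Appendix A.

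## 2 Theoretical Framework

### 2.1 Fields and Topothesy

Let $d\ge2$, $H\in(0,1)$ and $\sigma=H+d/2$. The unit sphere $\mathbb S$ of $\mathbb R^d$ carries its uniform probability measure. We write $\|g\|$ for the norm of $g$ in $L^2(\mathbb S)$, $\bar g$ for its mean, and $g_l$ for its component on the spherical harmonics of degree $l$. Functions on $\mathbb S$ are extended to $\mathbb R^d\setminus\{0\}$ by homogeneity of degree 0. For $s>0$ and $A\ge2$, we consider the class

$$\mathcal T=\Big\{\tau\text{ even}:\ 0\le\tau\le A,\ \ \bar\tau\ge 1/A,\ \ \sum_l(1+l)^{2s}\|\tau_l\|^2\le A^2\Big\}.$$

A topothesy of this class may vanish in some directions.

For compactly supported signed measures $\mu,\nu$ of zero mass and an even $g\in L^2(\mathbb S)$, set

$$C_g(\mu,\nu)=\frac1{(2\pi)^d}\int\hat\mu(w)\overline{\hat\nu(w)}\,g(w)\,|w|^{-2\sigma}dw,\qquad |\mu|_H^2=C_1(\mu,\mu). \tag{2}$$

The AFBF with density (1) is the centred Gaussian field $Z$ whose increments $\int Z\,d\mu$ have covariance $C_\tau$.

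We fix an even integer $q\ge d+2$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on $d,H,s,A,q$ and on the fixed parameters of a statement. They never depend on the design, on $n$, or on the quantities $m$ and $\lambda$ below.

### 2.2 Sampling Designs

A design is a finite set $X\subset\mathbb R^d$ of $n\ge2$ sites. The data are the differences $Z(x)-Z(y)$ for $x,y\in X$. The minimax risk of $X$ is

$$R(X)=\inf_{\hat\tau}\ \sup_{\tau\in\mathcal T}\ \mathbb E_\tau\|\hat\tau-\tau\|^2 .$$

We describe designs with the dyadic cubes $2^j(k+[0,1)^d)$, $j\in\mathbb Z$, $k\in\mathbb Z^d$. The side of a cube $Q$ is $\ell(Q)$, and $aQ$ is the concentric cube of side $a\ell(Q)$. The letter $m$ denotes a power of two, except in Definition 3 and Proposition 3, where it is any positive number. For a dyadic cube $D$, let $\operatorname{occ}(D,m)$ be the number of its $m^d$ dyadic subcubes of side $\ell(D)/m$ which meet $X$.

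**Definition 1** A design is *of type $(\alpha,\kappa)$* if $\operatorname{occ}(D,m)\le\kappa m^\alpha$ for all $D$ and $m$.

This is the finite version of having Assouad dimension at most $\alpha$. Every design is of type $(d,1)$.

**Definition 2** A dyadic cube $D$ is *$(m,\rho)$-dense* if $\operatorname{occ}(D,m)\ge\rho m^d$. The number of such cubes, all sizes taken together, is denoted by $J_X(m,\rho)\in[0,\infty]$.

### 2.3 Information Carried by a Design

Let $(\mu_a)$ be a basis of the zero-mass measures on $X$ which is orthonormal for $C_1$. The quantity

$$I_X(g)=\sum_{a,b}C_g(\mu_a,\mu_b)^2$$

is twice the Fisher information, at $\tau=1$, for a perturbation of the topothesy by $g$. Let $\mathcal Y_m$ be the union of real orthonormal bases of the spherical harmonics of even degree in $[m,2m]$. It has $K\asymp m^{d-1}$ elements. The mean information at angular frequency $m$ is

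$$\bar I_X(m)=\frac1K\sum_{Y\in\mathcal Y_m}I_X(Y).$$

**Proposition 1** *For every design $X$ of $n$ sites, every $m\ge2$ and every $\rho\in(0,1]$,*

$$\bar I_X(m)\lesssim n\,m^{-d}\max_D\operatorname{occ}(D,m), \tag{3}$$

$$\bar I_X(m)\lesssim\rho n+m^dJ_X(m,\rho), \tag{4}$$

*with constants independent of $\rho$. If $\Delta$ is the ratio of the largest to the smallest distance between sites, then also*

$$\bar I_X(m)\lesssim n^2\Delta^{4H}m^{-4H-d}. \tag{5}$$

Hence, the information per site at frequency $m$ can be of order one only if the design fills some cubes at resolution $1/m$. The next proposition turns these inequalities into bounds on the risk.

**Proposition 2** *There is $m_0$ such that, for every design and every $m\ge m_0$,*

$$R(X)\gtrsim\min\{m^{-2s},\ m^{d-1}/\bar I_X(m)\}.$$

## 3 Estimation Method

### 3.1 Multi-scale Quadratic Covariations

Let $\varepsilon$ be a negative power of two. We call a dyadic cube *full* if it is $(1/\varepsilon,1)$-dense. In a full cube, a filter can be replaced by one which uses only the sites. Below, $\|\mu\|_1$ is the total variation of $\mu$.

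**Lemma 1** *Let $Q$ be a full cube of side 1, with $\varepsilon\le\varepsilon_0(d,q)$. There is a linear map $\mu\mapsto\mu^\sharp$ from measures on $Q$ to measures on $\varepsilon^{-d}$ fixed sites of $Q$, such that $\mu^\sharp-\mu$ annihilates the polynomials of degree $<q$, and*

$$\|\mu^\sharp\|_1\lesssim\|\mu\|_1,\qquad\Big|\int f\,d(\mu^\sharp-\mu)\Big|\lesssim\varepsilon\|\mu\|_1\sup_Q|\nabla f|,$$

*with constants independent of $\varepsilon$.*

Fix a smooth radial function $\psi\ne0$, supported in $\{|y|<1/8\}$, which annihilates the polynomials of degree $<q$. Put $\psi_{x,t}=t^{-d}\psi((\cdot-x)/t)$.

Let $\mathcal F$ be a finite family of full cubes. For each side $\ell$, take the union of the cubes $\frac34Q$ with $Q\in\mathcal F$ and $\ell(Q)=\ell$, and let $E_\ell$ be its image under $y\mapsto y/\ell$. For $x\in E_\ell$ and $t\le1$, we apply Lemma 1 to the rescaled design, in the unit cube containing $x$. This gives the observable increment

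$$U_\ell(x,t)=\ell^{-H}\int Z(\ell y)\,d\psi^\sharp_{x,t}(y).$$

Given $t_0\in(0,1/2]$, we define

$$\Lambda(z)=\sum_\ell\int_{t_0}^1|E_\ell\cap(E_\ell-tz)|\,dt,$$

$$T(z)=\frac1{\Lambda(z)}\sum_\ell\int_{t_0}^1\int_{E_\ell\cap(E_\ell-tz)}U_\ell(x,t)\,U_\ell(x+tz,t)\,dx\,dt. \tag{6}$$

The covariation $T(z)$ pools all pairs of increments whose lag is $z$ times their scale, and $\Lambda(z)$ measures how many such pairs there are.

**Definition 3** For given $(t_0,\varepsilon)$, a design is *$(m,\lambda)$-covering* if $\mathcal F$ can be chosen so that $\Lambda(z)\ge\lambda>0$ on the ball $B_m=\{|z|\le m\}$.

### 3.2 Inverse Problem

For an even $g$, let $Lg(z)$ be obtained from (6) by replacing the product of increments with $C_g(\psi^\sharp_{x,t},\psi^\sharp_{x+tz,t})$. By self-similarity, $\mathbb E\,T=L\tau$. This identity is exact, because $L$ is computed with the filters that are actually applied. There is thus no interpolation bias.

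Let $\Pi$ be the span of the even harmonics of degree at most $c_0m$, where $c_0>0$ is a small constant. We estimate $\tau$ by

$$\hat\tau=\operatorname*{argmin}_{g\in\Pi}\|T-Lg\|_{L^2(B_m)}. \tag{7}$$

**Proposition 3** *For each $t_0$, and each $\varepsilon$ small enough in terms of $d,H,q,t_0$, every $(m,\lambda)$-covering design with $m\ge m_0$ satisfies*

$$\sup_{\tau\in\mathcal T}\mathbb E\|\hat\tau-\tau\|^2\lesssim m^{-2s}+m^{d-1}/\lambda .$$

### 3.3 Covering Designs

The first source of covering designs is density alone. A dense set may miss many lags, but it cannot miss most dilates of a lag.

**Proposition 4** *Let $\rho\in(0,1]$ and $t_0=2^{-2d-3}\rho$. For every $\varepsilon$, there is $c=c(d,\rho,\varepsilon)>0$ with the following property. If $m\ge1/c$ and $X$ has at least $J$ cubes which are $(m,\rho)$-dense, with $1\le J<\infty$, then $X$ is $(cm,\,cJm^d)$-covering. If these cubes have a common side $\ell$, then $\mathcal F$ can be chosen with a common side $\asymp\ell/m$.*

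The second source is arithmetic: a thin set can have a large set of differences.

**Proposition 5** *Let $\beta\in(0,d]$ and $t_0=1/2$. For every $\varepsilon$, there are positive constants $c,C,\kappa$, depending only on $d,\beta,\varepsilon$, with the following property. If $m\ge2$ and $n\ge\max(m^\beta,m^{d-\beta})$, there is a design of type $(\beta,\kappa)$, with at most $Cn$ sites, which is $(m/2,\,cnm^{\beta-d})$-covering.*

The design is explicit. It consists of copies of two finite Cantor sets of dimension $\beta$, each point being replaced by a small grid.

## 4 Optimal Designs

In this section, the field has density (1), $H$ is known, and $\tau\in\mathcal T$.

**Theorem 1** *Let $\alpha\in(0,d]$ and $\beta=\min(\alpha,\,s+d-\frac12)$. For every sufficiently large fixed $\kappa$, as $n\to\infty$,*

$$\inf\{R(X):\ |X|\le n,\ X\text{ of type }(\alpha,\kappa)\}\asymp n^{-\frac{2s}{2s+2d-1-\beta}}. \tag{8}$$

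*In particular, without any constraint on the sites,*

$$\inf_{|X|\le n}R(X)\asymp\begin{cases}n^{-2s/(2s+d-1)}&\text{if }s\ge1/2,\\[2pt] n^{-4s/(2s+2d-1)}&\text{if }s<1/2.\end{cases} \tag{9}$$

The rate (8) is that of an inverse problem on the sphere with degree of ill-posedness $(d-\beta)/2$. This degree does not depend on $H$. It is half the codimension of the best admissible design. When $s<1/2$, the unconstrained optimum is reached by sets of dimension $s+d-1/2$, which is less than $d$. Evenly spread designs, including lattices, do not reach it.

**Theorem 2** *Let $s<1/2$ and $\kappa>0$. If $X$ has $n$ sites and $\Delta\le\kappa n^{1/d}$, then, for large $n$,*

$$R(X)\gtrsim n^{-2se},\qquad\text{where}\quad e=\frac{2+4H/d}{2s+2d-1+4H}<\frac2{2s+2d-1}.$$

For $s\ge1/2$, all the optimal designs can be described.

**Theorem 3** *Let $s\ge1/2$, and let $m_n$ be the largest power of two not exceeding $n^{1/(2s+d-1)}$. For any sequence of designs $X_n$ with $n$ sites, the following statements are equivalent.*

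*(i) $R(X_n)=O(n^{-2s/(2s+d-1)})$.*

*(ii) There is $\rho>0$ such that $J_{X_n}(m_n,\rho)\ge\rho\,n/m_n^d$ for all large $n$.*

Condition (ii) involves neither the positions nor the sizes of the dense cubes, and it does not depend on $H$. For instance, about $n/m_n^d$ disjoint cubic windows, each sampled on a grid of $m_n^d$ points, give the same rate as one image of $n$ pixels. Their magnifications may be completely different.

## 5 An Application to Occluded Images

We now consider a Gaussian intrinsic random field of order at most $M\ge0$, as in Richard (2017). Its increments $\int Z\,d\mu$, for $\mu$ annihilating the polynomials of degree $\le M$, are centred. Their covariance is given by (2), with a spectral density $f$ in place of $g(w)|w|^{-2\sigma}$. We assume that, for some $\gamma\in(0,d/2]$,

$$|f-f_\tau|(w)\le A|w|^{-2H-d-\gamma}\ \text{ for }|w|\ge A,\qquad\int_{|w|<A}|w|^{2M+2}\,|f-f_\tau|\,dw\le A. \tag{10}$$

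Then $H$ is the Hölder index of the field and $\tau$ its asymptotic topothesy.

**Theorem 4** *Let $s\ge1/2$, $\rho\in(0,1]$ and $[H_-,H_+]\subset(0,1)$. Let $N$ be a power of two, and let $X$ be any design meeting at least $\rho N^d$ of the $N^d$ dyadic cells of side $1/N$ in $[0,1)^d$. There are estimators $\tilde H$ and $\tilde\tau$, which do not use $H$, $f$ or $\gamma$, such that*

$$\mathbb E|\tilde H-H|^2+\mathbb E\|\tilde\tau-\tau/\bar\tau\|^2\lesssim N^{-\frac{2sd}{2s+d-1}}+N^{-2\gamma}.$$

*The bound is uniform in $X$, $H\in[H_-,H_+]$, $\tau\in\mathcal T$, and $f$ satisfying (10).*

Images of other sizes are covered by rounding $N$ up and dividing $\rho$ by $2^d$. The fields used to prove Proposition 2 satisfy (10) and have $\bar\tau=1$. So, when $\gamma\ge sd/(2s+d-1)$, the rate cannot be improved even with all $N^d$ pixels and $H$ known. Hiding 99% of the pixels then changes only the constant, whatever the pattern, provided that it is chosen independently of the field.

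## 6 Discussion

We found the best rate at which $n$ point evaluations reveal the topothesy of an AFBF with a constant Hurst index. For $s\ge1/2$, the useful property of the lattice is that it fills cubes at a resolution of order $1/m_n$. Its periodicity and its lack of holes do not affect the rate. For $s<1/2$, the required angular resolution exceeds the side of the lattice, and it is better to give up density in exchange for longer lags.

These results have several limits. Theorem 1 concerns the best design of a given dimension, and a particular one can be much worse. For $s<1/2$, we constructed optimal designs but did not characterize them. The constants obtained from Proposition 4 deteriorate very quickly as $\rho\to0$, and we have not evaluated the estimator numerically. Sequential designs, measurement noise, and adaptation to $s$ are not treated.

## A Proofs

We fix a smooth $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\zeta(2^ju)=1$ for $u>0$. We use the Plancherel–Pólya inequality: if $\hat f$ is supported in $\{|w|\le2/r\}$, then

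$$\sum_{\ell(Q)=\ell}\ \sup_Q|f|^2\lesssim\min(\ell,r)^{-d}\,\|f\|_2^2. \tag{11}$$

Let $\mathcal B(Q)$ be the set of smooth functions $\chi$ supported in $3Q$ with $|\partial^a\chi|\le\ell(Q)^{-|a|}$ for $|a|\le q$. For a zero-mass measure $\mu$, put

$$\mu^*(Q)=\ell(Q)^H\sup_{\chi\in\mathcal B(Q)}\Big|\int\chi\,d\mu\Big|.$$

The first auxiliary lemma is standard, and its proof is included for completeness.

**Lemma 2** *(a) $\sum_Q\mu^*(Q)^2\lesssim|\mu|_H^2$, where the sum runs over all dyadic cubes.*

*(b) Let $0<h<q-d/2$. For finitely many dyadic cubes $Q$, let $\nu_Q$ be a measure on $Q$ annihilating the polynomials of degree $<q$. Then $\big|\sum_Q\ell(Q)^{-h}\nu_Q\big|_h^2\lesssim\sum_Q\|\nu_Q\|_1^2$, where $|\cdot|_h$ is defined by (2) with $h$ in place of $H$.*

*Proof (Lemma 2)* (a) Take finitely many numbers $c_Q$ and functions $\chi_Q\in\mathcal B(Q)$. Let $f_i=2^{iH}\sum_{\ell(Q)=2^i}c_Q\chi_Q$ and $b_i^2=\sum_{\ell(Q)=2^i}c_Q^2$. By bounded overlap, $\|f_i\|_2\lesssim2^{i\sigma}b_i$ and $\|\nabla^qf_i\|_2\lesssim2^{i(\sigma-q)}b_i$. So the $L^2$ norm of $|w|^\sigma\hat f_i$ on $\{2^{-j}\le|w|<2^{1-j}\}$ is

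$$\lesssim\min\big(2^{(i-j)\sigma},\,2^{(j-i)(q-\sigma)}\big)\,b_i.$$

By Young's inequality, $f=\sum_if_i$ satisfies $\||w|^\sigma\hat f\|_2^2\lesssim\sum c_Q^2$. Since $|\int f\,d\mu|\lesssim|\mu|_H\,\||w|^\sigma\hat f\|_2$, the claim follows by duality.

(b) Let $\hat f\in C_c^\infty(\mathbb R^d\setminus\{0\})$, $\hat f_j=\zeta(2^j|w|)\hat f$ and $b_j=2^{-j(h+d/2)}\|f_j\|_2$. By Taylor's formula,

$$\ell(Q)^{-h}\Big|\int f_j\,d\nu_Q\Big|\lesssim\|\nu_Q\|_1\,e_{Q,j},\qquad e_{Q,j}=\ell(Q)^{-h}\min\Big(\sup_Q|f_j|,\ \ell(Q)^q\sup_Q|\nabla^qf_j|\Big).$$

By (11), the $\ell^2$ norm of $e_{Q,j}$ over the cubes of side $2^i$ is $\lesssim\min(2^{(j-i)h},2^{(i-j)(q-h-d/2)})\,b_j$. We conclude again by Young's inequality and duality. ∎

The next lemma is the key to the lower bounds. It makes no assumption on the design.

**Lemma 3 (Localization)** *Let $X$ have $n$ sites, and let $\mathcal Q$ be the set of dyadic cubes such that $3Q$ meets $X$. There are weights $W_Q\in(0,2]$, $Q\in\mathcal Q$, such that, for every zero-mass measure $\mu$ on $X$,*

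$$\sum_{Q\in\mathcal Q}W_Q\lesssim n,\qquad\sum_{Q\in\mathcal Q}\frac{\mu^*(Q)^2}{W_Q}\lesssim|\mu|_H^2 .$$

*Proof (Lemma 3)* Distances are taken in the maximum norm. Call a dyadic cube $B$ *active* if $100B$ contains two sites at distance at least $\ell(B)/4$.

*There are $O(n)$ active cubes.* Let $X_j=X$ for very negative $j$, and let $X_{j+1}$ be a maximal $2^{j+1}$-separated subset of $X_j$. Each site is at distance less than $2^{j+1}$ from $X_j$. If $B$ is active with side $2^i$, then $101B$ contains two distinct points of $X_{i-4}$. They cannot both belong to $X_{i+7}$. Hence $101B$ contains a site $x$ whose last level $\max\{j:x\in X_j\}$ lies in $[i-4,i+6]$. A given site plays this role for $O(1)$ cubes.

*Other cubes are controlled by active ones.* Let $Q\in\mathcal Q$ be inactive, with side $t$, and choose $x=x_Q\in X\cap3Q$. The cluster $S=X\cap100Q$ has diameter $r^-<t/4$. The distance $r^+$ from $x$ to $X\setminus S$ is at least $48t$. For $\chi\in\mathcal B(Q)$,

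$$\int\chi\,d\mu=\chi(x)\,\mu(S)+\int_S(\chi-\chi(x))\,d\mu .$$

If $S=X$, the first term vanishes. Otherwise, let $Q^+$ be the dyadic cube containing $x$ with side in $(r^+/8,r^+/4]$. If $r^-=0$, the second term vanishes. Otherwise, let $Q^-$ be the dyadic cube containing $x$ with side in $(2r^-,4r^-]$. Since $n\ge2$, at least one of these two cubes is defined.

The cubes $Q^\pm$ are active, $\ell(Q^-)<t<\ell(Q^+)$, $S\subset2Q^\pm$, and $3Q^\pm$ does not meet $X\setminus S$. Let $\theta^\pm$ be standard cut-off functions, equal to 1 on $2Q^\pm$ and supported in $3Q^\pm$. Then $\mu(S)=\int\theta^+d\mu$. The second term is the integral of $(\chi-\chi(x))\theta^-$, which is $O(\ell(Q^-)/t)$ times an element of $\mathcal B(Q^-)$. Therefore

$$\mu^*(Q)\lesssim\sum_Ba(Q,B)\,\mu^*(B), \tag{12}$$

where $a(Q,Q^+)=(t/\ell(Q^+))^H$, $a(Q,Q^-)=(\ell(Q^-)/t)^{1-H}$, and the other coefficients are zero. For an active $Q\in\mathcal Q$, (12) holds with the single coefficient $a(Q,Q)=1$.

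*The column sums are bounded.* Fix an active cube $B$ and a side $t$. If $Q$ has side $t$ and $Q^-=B$, then $3Q$ meets the smaller cube $B$, which leaves $O(1)$ choices for $Q$. If $Q_1,Q_2$ have side $t$ and $Q_1^+=Q_2^+=B$, then $|x_{Q_1}-x_{Q_2}|<\ell(B)$. So $x_{Q_2}$ lies in the cluster of $Q_1$, and $|x_{Q_1}-x_{Q_2}|<t$. This again leaves $O(1)$ choices. Summing two geometric series in $t$ gives $\sum_Qa(Q,B)\lesssim1$.

Set $W_Q=\sum_Ba(Q,B)$. Then $\sum_QW_Q\lesssim n$. By (12) and the Cauchy–Schwarz inequality, $\mu^*(Q)^2/W_Q\lesssim\sum_Ba(Q,B)\mu^*(B)^2$. We sum over $Q$ and apply Lemma 2(a). ∎

**Lemma 4** *Let $a\in C_c^\infty(0,\infty)$, and let $Y$ be a spherical harmonic of degree $l\ge1$. The inverse Fourier transform of $Y(w)a(|w|)$ is $Y(z)k_a(|z|)$, where $k_a$ depends on $Y$ only through $l$. For every $p$,*

$$|k_a(r)|\le C(a,p,d)\,l^{-d/2}(1+r/l)^{-p}.$$

*Proof (Lemma 4)* The factorization is the Funk–Hecke formula. Evaluating it where $|Y|$ is largest gives $|k_a|\lesssim1$. By Plancherel's formula, $\int|k_a|^2r^{d-1}dr\lesssim1$, uniformly in $l$. The same holds for $rk_a'=k_{-ua'-da}$. Integrating the derivative of $r^d|k_a|^2$, we obtain $|k_a(r)|\lesssim(1+r)^{-d/2}$.

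Let $\mathcal Da=a''+(d-1)a'/u$. Taking the Laplacian in $w$ gives

$$r^2k_a=l(l+d-2)\,k_{a/u^2}-k_{\mathcal Da}.$$

For $r\ge l$, $p$ iterations yield $|k_a(r)|\lesssim(l/r)^{2p}r^{-d/2}$. Applied to $u^2a$, the same identity reads $l(l+d-2)k_a=r^2k_{u^2a}+k_{\mathcal D(u^2a)}$. For $r\le l$, $d$ iterations yield $|k_a(r)|\lesssim((1+r)/l)^{2d}(1+r)^{-d/2}\lesssim l^{-d/2}$. ∎

*Proof (Proposition 1)* Let $\varphi\ge0$ be a non-zero smooth radial function supported in $\{|x|\le1/2\}$. Then $\hat\varphi>0$ on $\{|w|\le2\}$. Define

$$\hat G_Y(w)=Y(w)\,\zeta(|w|)\,|w|^{-2\sigma}\hat\varphi(w)^{-2},\qquad F_j^\mu(x)=2^{jH}\int\varphi(x-2^{-j}y)\,d\mu(y).$$

Plancherel's formula gives

$$C_Y(\mu,\nu)=\sum_j\iint G_Y(x-y)\,F_j^\mu(x)\,F_j^\nu(y)\,dx\,dy .$$

When $2^jx$ lies in the dyadic cube $Q$ of side $2^j$, put $W_j(x)=W_Q$ if $Q\in\mathcal Q$, and $W_j(x)=0$ otherwise. For $\mu$ supported on $X$, we have $|F_j^\mu(x)|\lesssim\mu^*(Q)$, and $F_j^\mu$ vanishes where $W_j$ does. By Lemma 3, the map $\mu\mapsto(F_j^\mu/\sqrt{W_j})_j$ is bounded from $|\cdot|_H$ into $\bigoplus_jL^2(\mathbb R^d)$.

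The form $C_Y$ is the pull-back by this map of the block-diagonal operator with kernels $\sqrt{W_j(x)}\,G_Y(x-y)\sqrt{W_j(y)}$. Comparing Hilbert–Schmidt norms, we get

$$I_X(Y)\lesssim\sum_j\iint W_j(x)W_j(y)\,G_Y(x-y)^2\,dx\,dy .$$

By the addition formula, the squares of an orthonormal basis of harmonics of one degree sum pointwise to the number of its elements. With Lemma 4, this gives

$$K^{-1}\sum_{Y\in\mathcal Y_m}G_Y(z)^2\lesssim m^{-d}(1+|z|/m)^{-d-1}.$$

Let $W(D)$ be the sum of the weights $W_Q$ over the subcubes of $D$ of side $\ell(D)/m$. Grouping $x$ and $y$ into cubes of side $m$ and using Young's inequality, we obtain

$$\bar I_X(m)\lesssim m^{-d}\sum_DW(D)^2,\qquad\sum_DW(D)\lesssim n .$$

Moreover, $W(D)\lesssim\max_{D'}\operatorname{occ}(D',m)$, where $D'$ runs over the $3^d$ dyadic cubes of side $\ell(D)$ in $3D$. This proves (3). It also shows that $W(D)\lesssim\rho m^d$, except for at most $3^dJ_X(m,\rho)$ cubes. On those, $W(D)\le2m^d$. This proves (4).

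For (5), let $r$ be the smallest distance between sites. Lemma 2(a), applied to bumps which isolate the sites, gives $r^{2H}\sum_x\mu(\{x\})^2\lesssim|\mu|_H^2$. Also, $C_Y(\mu,\nu)=-\iint v_Y(x-y)\,d\mu(x)\,d\nu(y)$, where

$$v_Y(z)=c\int_{\mathbb S}|\langle z,\theta\rangle|^{2H}Y(\theta)\,d\theta=c_l\,|z|^{2H}Y(z).$$

For even $l\ge2$, $|c_l|$ is a constant multiple of $\Gamma(l/2-H)/\Gamma(l/2+H+d/2)$ (Koldobsky, 1997), so $|c_l|\lesssim l^{-2H-d/2}$. Hence $I_X(Y)\lesssim r^{-4H}\sum_{x\ne y}v_Y(x-y)^2$, and the addition formula gives (5). ∎

*Proof (Proposition 2)* Let $\delta^2=c\min(m^{-2s},K/\bar I_X(m))$ with $c$ small. For $\omega\in\{\pm1\}^K$, put $g_\omega=\delta K^{-1/2}\sum_Y\omega_YY$. Let $\Omega$ be the set of $\omega$ such that $\|g_\omega\|_\infty\le1/2$. Then $1+g_\omega\in\mathcal T$ for $\omega\in\Omega$.

By Bernstein's inequality on great circles, $\|g_\omega\|_\infty$ is at most twice the maximum of $|g_\omega|$ on a fixed net of $O(m^{d-1})$ points. By Hoeffding's inequality and the addition formula, the proportion of signs outside $\Omega$ is $O(m^{d-1}e^{-1/(32\delta^2)})$. So $|\Omega|\ge2^{K-1}$ for $m\ge m_0$.

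In the basis $(\mu_a)$, the data have covariance matrix $\mathrm{Id}+(C_{g_\omega}(\mu_a,\mu_b))_{a,b}$. For $\omega\in\Omega$, the second matrix has operator norm at most $1/2$. The Kullback–Leibler divergence to the law for $\tau=1$ is therefore at most $I_X(g_\omega)/2$. As $I_X$ is a non-negative quadratic form, the mean of this bound over $\Omega$ is at most $\delta^2\bar I_X(m)\le cK$. This also bounds the mutual information $\mathcal I$ between the data and a uniform $\omega\in\Omega$.

A Hamming ball of radius $K/4$ has at most $V=2^Ke^{-K/8}$ points. By Fano's inequality in its distance form (Duchi and Wainwright, 2013), any estimate of $\omega$ has more than $K/4$ wrong signs with probability at least

$$1-\frac{\mathcal I+\log2}{\log(|\Omega|/V)}\ \ge\ 1-\frac{cK+\log2}{K/8-\log2}\ \ge\ \frac12 .$$

We apply this to the signs of $\langle\hat\tau,Y\rangle$, for an arbitrary estimator $\hat\tau$. Each wrong sign costs at least $\delta^2/K$, so $R(X)\ge\delta^2/8$. ∎

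*Proof (Lemma 1)* Choose one site in each subcube of side $\varepsilon$, and move the mass of the subcube to this site. This changes $\int f\,d\mu$ by $O(\varepsilon\|\mu\|_1\sup|\nabla f|)$.

Fix a tensor grid of $q^d$ points in $Q$, and take the chosen sites in the subcubes containing them. For small $\varepsilon$, the matrix evaluating at these sites the monomials with all exponents $<q$ has a uniformly bounded inverse, the origin being a corner of $Q$. So the corresponding moments can be restored by adding a measure on these sites of total variation $O(\varepsilon\|\mu\|_1)$. This measure has zero mass, so its integral against $f$ is also $O(\varepsilon\|\mu\|_1\sup|\nabla f|)$. ∎

*Proof (Proposition 3)* In the first two steps, constants may depend on $t_0$ but not on $\varepsilon$.

*Step 1: ideal filters.* Let $L^0$ be defined as $L$, with $\psi_{x,t}$ in place of $\psi^\sharp_{x,t}$. We have $C_g(\psi_{x,t},\psi_{x+tz,t})=t^{2H}V_g(z)$, where $\hat V_g=g\,|\hat\psi|^2|w|^{-2\sigma}$. Thus $L^0g(z)$ is $V_g(z)$ times a factor in $[t_0^2,1]$.

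As $\psi$ is radial, $\|V_g\|_2=c_H\|g\|$ with $c_H>0$. For $g\in\Pi$, the spherical gradient of $g$ has norm $\lesssim(1+c_0m)\|g\|$. Hence

$$\big\||z|V_g\big\|_2\asymp\|\nabla\hat V_g\|_2\lesssim(1+c_0m)\|g\|.$$

For $c_0$ small and $m\ge m_0$, at least half of $\|V_g\|_2^2$ therefore comes from $B_m$. Taking norms in $L^2(B_m)$, we obtain

$$\|L^0g\|\lesssim\|g\|\ \text{ for all }g,\qquad\|L^0g\|\gtrsim\|g\|\ \text{ for }g\in\Pi. \tag{13}$$

*Step 2: actual filters.* Translate $\psi^\sharp_{x,t}$ by $-x$ and $\psi^\sharp_{x+tz,t}$ by $-x-tz$, then dilate both by $1/t$. Call the results $\nu_1,\nu_2$, and let $\eta$ be the measure with $\hat\eta=\hat\nu_1\overline{\hat\nu_2}-|\hat\psi|^2$. The difference between the actual and ideal covariances is

$$t^{2H}\sum_{j\in\mathbb Z}(v_j*\eta)(z),\qquad\hat v_j=g\,|w|^{-2\sigma}\zeta(2^{-j}|w|).$$

The measure $\eta$ is supported in $P=[-2/t_0,2/t_0]^d$ and annihilates the polynomials of degree $<2q$. By Lemma 1, $\|\eta\|_1\lesssim1$ and $|\int f\,d\eta|\lesssim\varepsilon\sup_P|\nabla f|$. Write $\mathcal Mf(z)=\sup_{z+P}|f|$. Then $|v_j*\eta|$ is bounded, up to a constant, by each of

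$$\mathcal Mv_j,\qquad\varepsilon\,\mathcal M\nabla v_j,\qquad\varepsilon\,\mathcal M\nabla^{2q}v_j,$$

the last bound being obtained by subtracting a Taylor polynomial. We use the first bound when $2^j\ge1/\varepsilon$, the second when $1\le2^j<1/\varepsilon$, and the third when $j<0$. Their sum is a function $\Phi(z)$ which does not depend on $x$, $t$ or $\ell$.

Since $\|v_j\|_2\lesssim2^{-j(2H+d/2)}\|g\|$, inequality (11) gives

$$\|\Phi\|_2+\|\Phi\|_\infty\lesssim\Big(\sum_{j\ge0}\min(1,\varepsilon2^j)\,2^{-2jH}+\varepsilon\sum_{j<0}2^{j(2q-2H-d/2)}\Big)\|g\|\lesssim\varepsilon^H\|g\|. \tag{14}$$

The function $Lg-L^0g$ is an average of these differences, so $\|Lg-L^0g\|\lesssim\varepsilon^H\|g\|$. For small $\varepsilon$, (13) thus holds for $L$.

*Step 3: variance.* Fix $t$. By Lemmas 1 and 2(b), and since $\tau\le A$, the covariance operator of $(U_\ell(\cdot,t))_\ell$ on $\bigoplus_\ell L^2(E_\ell)$ has norm $O(1)$. For $b\in L^2(B_m)$, we have $\langle T,b\rangle=\int_{t_0}^1S_t\,dt$, where

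$$S_t=\sum_\ell\iint_{E_\ell^2}t^{-d}\,\frac b\Lambda\Big(\frac{y-x}t\Big)\,U_\ell(x,t)\,U_\ell(y,t)\,dx\,dy$$

and $b/\Lambda$ is extended by zero outside $B_m$. The variance of a Gaussian quadratic form is at most twice the squared norm of the covariance operator times the squared Hilbert–Schmidt norm of the kernel. Hence

$$\operatorname{Var}\langle T,b\rangle\le\int_{t_0}^1\operatorname{Var}S_t\,dt\lesssim\int_{B_m}\frac{b^2}{\Lambda^2}\,\Lambda\,dz\le\frac{\|b\|^2}\lambda. \tag{15}$$

*Step 4: risk.* Let $\tau_\Pi$ be the projection of $\tau$ on $\Pi$, so that $\|\tau-\tau_\Pi\|\lesssim m^{-s}$. Let $\mathcal P$ be the orthogonal projection on $L\Pi$. By (7),

$$L(\hat\tau-\tau_\Pi)=\mathcal PL(\tau-\tau_\Pi)+\mathcal P(T-\mathbb ET).$$

By (15), the last term has mean square norm $\lesssim\dim\Pi/\lambda\lesssim m^{d-1}/\lambda$. We conclude with (13) for $L$. ∎

*Proof (Proposition 4)* We first find full cubes, by the argument which shows that porous sets have deficient dimension (see Luukkainen, 1998). Let $k_0=\lceil2/(\rho\varepsilon^d)\rceil$ and $m\ge\varepsilon^{-k_0}$. For a dense cube $D$ and $0\le k\le k_0$, let $p_k$ be the proportion of its subcubes of side $\varepsilon^{-k}\ell(D)/m$ which meet $X$. Then $\rho\le p_0\le\dots\le p_{k_0}\le1$, so $p_k-p_{k-1}\le\rho\varepsilon^d/2$ for some $k\ge1$.

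An occupied cube of level $k$ which is not full contains an empty cube of level $k-1$. Hence the proportion of full cubes at level $k$ is at least

$$p_k-\varepsilon^{-d}(p_k-p_{k-1})\ge\rho/2 .$$

At least $J/k_0$ of the dense cubes share the same $k$. We keep these cubes, and let $\mathcal F$ consist of their full subcubes of level $k$. Put $m'=\varepsilon^km$.

We then use a recurrence argument of Khintchine type. After rescaling, each retained cube $D$ has side $m'$ and contributes a set $E$ with $|E|\ge2^{-d-1}\rho\,m'^d$. For $|z|\le m'$, the function $u(x)=\int_0^1\mathbf 1_E(x+tz)\,dt$ has integral $|E|$, and its support has volume at most $(2m')^d$. By the Cauchy–Schwarz inequality,

$$2\int_0^1|E\cap(E-tz)|\,dt\ \ge\ \int u^2\ \ge\ \frac{|E|^2}{(2m')^d}\ \ge\ 4t_0|E| .$$

The values $t<t_0$ contribute at most $t_0|E|$ to the first integral. So its part over $[t_0,1]$ is at least $t_0|E|$. Two retained cubes are either disjoint or of different sides, so their contributions to $\Lambda$ add up. Thus $\Lambda\gtrsim Jm^d$ on $B_{m'}$. The last assertion is clear from the construction. ∎

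*Proof (Proposition 5)* Write $m=2^k$ and $p=\beta/d$. In $\{0,\dots,k-1\}$, define

$$I_1=\{i:\lfloor(i+1)p\rfloor>\lfloor ip\rfloor\},\qquad I_2=\{i:\lfloor ip\rfloor>\lfloor(i-1)p\rfloor\},$$

and let $I_3$ be the complement of $I_1\cup I_2$. Among any $r$ consecutive indices, each of $I_1,I_2$ contains $pr+O(1)$. The sum of their indicators is $\lfloor(i+1)p\rfloor-\lfloor(i-1)p\rfloor$. So they are disjoint if $p\le1/2$, and $I_3$ is empty if $p\ge1/2$. Put

$$S_a=\Big\{\sum_{i\in I_a}2^ie_i:\ e_i\in\{0,1\}^d\Big\},\qquad a=1,2,3 .$$

Then $|S_1|\asymp|S_2|\asymp m^\beta$ and $|S_3|\asymp\max(1,m^{d-2\beta})$, so that $m^\beta|S_3|\lesssim n$.

Each class modulo $m\mathbb Z^d$ has exactly $|S_1||S_2||S_3|/m^d$ representations $x_1+x_2+x_3$ with $x_a\in S_a$. Indeed, once the digits of $x_2$ in $I_1\cap I_2$ are fixed, the remaining digits run once through all classes. All these sums lie in $[0,2m)^d$.

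For $v\in S_3$, form the block $(-S_2)\cup(S_1+v+\{-2m,-m,0\}^d)$. Take $\lceil n/(m^\beta|S_3|)\rceil$ copies of each block. Number all the copies, and translate the $j$th one by $2^{j+3}m$ along the first axis. The copies are then disjoint, and their union has $O(n)$ points. Every integer vector of $(-m,m)^d$ is the difference of $\gtrsim nm^{\beta-d}$ pairs of these points.

Replace each point $x$ by the grid of mesh $\varepsilon$ in $x+[0,1)^d$. This defines $X$, and we take these unit cubes as $\mathcal F$. For $|z|\le m/2$ and $t\le1$, the vector $tz$ is within $1/2$, in the maximum norm, of an integer vector of $(-m,m)^d$. Each corresponding pair contributes at least $4^{-d}$ to $|E_1\cap(E_1-tz)|$. This proves the covering property.

It remains to count the occupied cells of side $t$ in a dyadic cube of side $ut$. Suppose first that $t<m$. By the balance property of $I_1$ and $I_2$, one block meets $\lesssim\min(u,m/t)^\beta$ of these cells. The cube meets $\lesssim1+\log_+(ut/m)$ blocks. The product of the two bounds is $\lesssim u^\beta$. Suppose now that $t\ge m$. Each block meets $O(1)$ cells, and the blocks within distance $t$ of the origin meet $O(1)$ cells in total. The cube meets $O(1+\log u)$ other blocks. So the count is again $\lesssim u^\beta$. ∎

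*Proof (Theorem 1)* Take $m\asymp n^{1/(2s+2d-1-\beta)}$. For a design of type $(\alpha,\kappa)$ with at most $n$ sites, $\operatorname{occ}(D,m)\le\min(\kappa m^\alpha,n)$. This is $\lesssim m^\beta$, because $n\asymp m^\beta$ when $\beta=s+d-1/2$. By (3) and Proposition 2,

$$R(X)\gtrsim\min\big(m^{-2s},\ m^{2d-1-\beta}/n\big)\asymp m^{-2s}.$$

For the upper bound, choose $\varepsilon$ by Proposition 3 with $t_0=1/2$. Both $\beta$ and $d-\beta$ are at most $2s+2d-1-\beta$. We may thus apply Proposition 5 with $n/C$ in place of $n$, and with the largest $m$ such that $m^{2s+2d-1-\beta}\le n/C$. The resulting design has at most $n$ sites and is of type $(\alpha,\kappa)$. By Proposition 3, its risk is $\lesssim m^{-2s}+m^{2d-1-\beta}/n\lesssim m^{-2s}$. Equation (9) is the case $\alpha=d$. ∎

*Proof (Theorem 2)* By (5) and Proposition 2,

$$R(X)\gtrsim\min\big(m^{-2s},\ m^{2d-1+4H}n^{-2-4H/d}\big).$$

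Take $m\asymp n^e$. The number $e$ lies strictly between $1/d$ and $2/(2s+2d-1)$, and the latter is the larger of the two when $s<1/2$. ∎

*Proof (Theorem 3)* Assume (ii). Choose $t_0$ as in Proposition 4, and then $\varepsilon$ as in Proposition 3. For large $n$, the design is $(cm_n,c\rho n)$-covering. So $R(X_n)\lesssim m_n^{-2s}+m_n^{d-1}/n$, which is (i).

Conversely, assume that $R(X_n)\le C_1m_n^{-2s}$. Let $m=m_n/b$, where $b$ is a fixed power of two. If $b$ is large enough, the minimum in Proposition 2 cannot be its first term. Hence $\bar I_{X_n}(m)\ge c_1n$ for large $n$, with $c_1>0$. Applying (4) with a small enough $\rho_1$, we get $J_{X_n}(m,\rho_1)\ge c_2n/m^d\ge c_2n/m_n^d$. An $(m,\rho_1)$-dense cube is $(m_n,\rho_1b^{-d})$-dense. So (ii) holds with $\rho=\min(c_2,\rho_1b^{-d})$. ∎

*Proof (Theorem 4)* We may assume that $N$ is large and $q>M$. Take $m\asymp N^{d/(2s+d-1)}$ with $m\le N$, which is possible as $s\ge1/2$. At least a proportion $\rho/2$ of the dyadic cubes of side $m/N$ in $[0,1)^d$ are $(m,\rho/2)$-dense. By Proposition 4, $X$ is $(cm,\lambda)$-covering, with a single side $\ell\asymp1/N$ and $\lambda\asymp|E_\ell|\asymp N^d$. Here $t_0$ depends only on $d$ and $\rho$. The constant $\varepsilon$ is fixed below, and $\Pi$ is the space associated with the radius $cm$.

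*Estimator.* We append to $T$ the two averages over $x\in E_\ell$ of $U_\ell(x,1)^2$ and $U_\ell(x,1/2)^2$. This gives an element $\mathbf T$ of $L^2(B_{cm})\oplus\mathbb R^2$. Let $L_h$ and $L_h^0$ be the corresponding actual and ideal operators, computed with a Hurst index $h$. Let $(\tilde H,\tilde g)$ minimize $\|\mathbf T-L_hg\|$ over $[H_-,H_+]\times\Pi$, with the smallest $h$ in case of ties. Let $\tilde\tau$ be the projection of $\tilde g/\bar{\tilde g}$ on the ball $\{\|g\|\le A^2\}$, or $\tilde\tau=1$ if $\bar{\tilde g}\le0$.

The unknown $H$ enters $\mathbf T$ only through the factor $\ell^{-2H}$. This factor affects neither $\tilde H$ nor $\tilde\tau$. Also, $\|\tilde\tau-\tau/\bar\tau\|\lesssim\|\tilde g-\tau\|$, since $\bar\tau\ge1/A$ and $\|\tau\|\le A$.

*Stability.* Differentiating in $h$ inserts factors $\log|w|$ and $\log t$. For the first two derivatives, this costs at most a factor $O(1+j^2)$ in the $j$th term of (14). The bound on $\|\Phi\|_\infty$ covers the two appended coordinates. So, uniformly in $h$ and for $k\le2$,

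$$\|\partial_h^kL_h^0\|\lesssim1,\qquad\|\partial_h^k(L_h-L_h^0)\|\lesssim\varepsilon^{H_-}. \tag{16}$$

For $g\in\Pi$, put $\delta=|h-H|+\|g-\tau_\Pi\|$ and

$$D=L_hg-L_H\tau_\Pi=L_h(g-\tau_\Pi)+(L_h-L_H)\tau_\Pi. \tag{17}$$

Define $D^0$ in the same way with $L^0$. The last two coordinates of $L_h^0g$ are $c(h)\bar g$ and $4^{-h}c(h)\bar g$, with $c(h)$ positive and continuous. The last coordinate of $D^0$ minus $4^{-h}$ times the previous one is thus $(4^{-h}-4^{-H})\,c(H)\,\bar\tau$. Hence $|h-H|\lesssim\|D^0\|$. By (13), (16) and (17), it follows that $\delta\lesssim\|D^0\|$, with a constant independent of $\varepsilon$. Since $\|D-D^0\|\lesssim\varepsilon^{H_-}\delta$, we can fix $\varepsilon$ so that $\delta\lesssim\|D\|$.

*Spectral remainder.* For fixed $t$, let $\mathcal R_t$ be the contribution of $f-f_\tau$ to the covariance operator of $U_\ell(\cdot,t)$. By (10) and Lemma 2(b) with $h=H+\gamma/2$, the frequencies $|w|\ge A$ contribute $O(\ell^\gamma)$ to its norm. The Fourier transform of each filter is $O((\ell|w|)^q)$, and $|E_\ell|\le\ell^{-d}$. So the other frequencies contribute $O(\ell^{2q-d-2H})=O(\ell^\gamma)$. In particular, (15) remains valid.

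These covariance operators have rank $O(N^d)$, because each full cube uses $\varepsilon^{-d}$ sites. Hence $\|\mathcal R_t\|_{HS}^2\lesssim N^d\ell^{2\gamma}$. By Jensen's inequality, the change in $\mathbb ET$ has squared norm at most

$$\lambda^{-1}\int_{t_0}^1t^{-d}\|\mathcal R_t\|^2_{HS}\,dt\lesssim\ell^{2\gamma}.$$

The rank bound also shows that the two appended averages have variance $O(N^{-d})$, and that their means change by $O(\ell^\gamma)$. Altogether,

$$\mathbf T=L_H\tau_\Pi+b+\xi,\qquad\|b\|\lesssim m^{-s}+N^{-\gamma},\qquad\mathbb E\langle\xi,u\rangle^2\lesssim N^{-d}\|u\|^2\ \text{ for all }u .$$

*Risk.* At $(h,g)=(\tilde H,\tilde g)$, minimality gives $\|D\|^2\le2\langle b+\xi,D\rangle$. View $L_h$ as an operator on $\Pi$. By (17), $|\langle\xi,D\rangle|\lesssim\delta\,\Xi$, where

$$\Xi=\sup_h\big(\|L_h^*\xi\|+\|\partial_hL_h^*\xi\|\big).$$

Therefore $\delta\lesssim\|b\|+\Xi$. By (16), $\mathbb E\|\partial_h^kL_h^*\xi\|^2\lesssim N^{-d}\dim\Pi$ for $k\le2$, uniformly in $h$. Bounding each supremum by the value at $H_-$ plus the integral of the derivative, we get $\mathbb E\,\Xi^2\lesssim m^{d-1}N^{-d}$. Thus

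$$\mathbb E\,\delta^2\lesssim m^{-2s}+N^{-2\gamma}+m^{d-1}N^{-d}.$$

Together with $\|\tau-\tau_\Pi\|\lesssim m^{-s}$ and the choice of $m$, this proves the theorem. ∎
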